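# The Step Size Decides What Leaks in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning via Over-the-Air Computation, the server receives only a sum of local updates with unknown random weights. These weights are expected to hide the individual agents. We determine what a server that follows the FedCOTA algorithm learns from a long run with step sizes $\eta_k$. For generic costs, it recovers the $s$-th derivative of every local cost at the optimum, up to relabeling the agents, whenever $\sum_k\eta_k^{s-1}=\infty$. It needs no knowledge of the fading distribution. For sufficiently regular fading, this condition is also necessary and our recovery rate is optimal. In particular, under Rayleigh fading and the original step size $\eta_c/\sqrt{k+1}$, three derivatives can be recovered and the fourth cannot. In logistic regression, the third derivative can reveal the training samples.

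## I. INTRODUCTION

Federated learning lets agents train a common model while their data stay local. In a wireless network, the agents may transmit simultaneously, so that the channel adds their updates. The FedCOTA algorithm of Oksuz, Molinari, Sprekeler and Raisch [1] does this without estimating the channel. Its authors argue that the unknown channel coefficients also keep the server from reconstructing individual transmissions. Related arguments, based on underdetermined equations, have been made for other protocols [2].

Quantitative guarantees are available in neighboring models. Receiver noise provides differential privacy [3], [4], and the mutual information leaked in one round decreases with the number of agents [5]. On the other hand, sums of updates have been attacked by using participation statistics [6] and independent component analysis [7]. It is also classical that a fixed mixture of independent non-Gaussian sources is identifiable [8].

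In FedCOTA, however, the mixture is not fixed, and fading plays a second role. It shakes the iterates around the optimum, so that the server probes the local costs without deviating from the protocol. The probed region shrinks with the step size. We therefore ask: *how many derivatives of each private cost does the server learn as this region collapses?*

The closest results concern the curvature of a single objective. Lai and Robbins [10] estimate the slope of a regression function from stochastic approximation iterates. Belomestny, Naumov and Samsonov [11] show that, with steps of order $k^{-\gamma}$, curvature changes of order $K^{-(1-\gamma)/2}$ cannot be reliably detected from $K$ iterates. This is the exponent we find at order two. To our knowledge, neither the recovery of the individual costs nor the order at which it stops has been studied.

Our contributions are the following:

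- A passive server estimates the $s$-th derivatives of all local costs at rate $(\sum_{k<K}\eta_k^{s-1})^{-1/2}$ whenever this sum diverges. This holds for any number $N\ge2$ of agents, any dimension and any unknown nonconstant fading law (Theorem 1).
- For regular fading, neither the rate nor the number of derivatives can be improved, even if the server knows the global cost (Theorem 2).
- With enough agents, a zero–one law holds. The late rounds distinguish two systems perfectly if these derivatives differ, and asymptotically not at all if they agree (Theorem 3).

Section II sets up the problem. Section III gives the reconstruction algorithm and proves the three theorems. Section IV treats logistic regression, and Section V concludes.

### Notation

We write $\|\cdot\|$ for Euclidean norms, $\nabla^sf$ for the tensor of $s$-th derivatives, and $x^b$ for the monomial with multi-index $b$. The projection onto $\Theta$ is $\mathbf P_\Theta$. Total variation distance is $\mathrm{TV}\in[0,1]$, and $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c,C$ may change between lines. They may depend on the system, but not on time.

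## II. PROBLEM DESCRIPTION

### A. Federated Learning over the Air

There are $N\ge2$ agents with costs $f=(f_1,\dots,f_N)$ and gradients $g_i=\nabla f_i$. They seek the minimizer $\theta^*$ of $\mathcal L=\frac1N\sum_if_i$ over $\Theta\subset\mathbb R^m$, starting from a fixed $\theta_0\in\Theta$.

In round $k$ of FedCOTA, agent $i$ transmits $\theta_k-\eta_kg_i(\theta_k)$ and the constant $1$. Both are multiplied by an unknown coefficient $\alpha_i(k)>0$ and summed over $i$. Since the server knows $\theta_k$ and $\eta_k$, what it receives is equivalent to

$$Y_k=\begin{pmatrix}\varrho_k\\ y_k\end{pmatrix}=A(\theta_k)\alpha(k),\qquad A(\theta)=\begin{pmatrix}1&\cdots&1\\ g_1(\theta)&\cdots&g_N(\theta)\end{pmatrix}.\tag{1}$$

With $h_i(k)=\alpha_i(k)/\varrho_k$, its update is

$$\theta_{k+1}=\mathbf P_\Theta(\theta_k-\eta_k\bar g_k),\qquad \bar g_k=\frac{y_k}{\varrho_k}=\sum_ih_i(k)g_i(\theta_k).\tag{2}$$

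As in [1], there is no receiver noise.

### B. The Curious Server

The server knows $N$, follows (2), and stores the *transcript* $(\theta_k,Y_k)$. We denote the law of its rounds $K_0\le k<K$ by $\mathbb P_f^{[K_0,K)}$. Define

$$S_\tau=S_\tau(K)=\sum_{k<K}\eta_k^\tau,\qquad q=\min\Big\{p\in\mathbb N:\sum_{k\ge0}\eta_k^p<\infty\Big\}.$$

Thus $s\le q$ if and only if $\sum_k\eta_k^{s-1}=\infty$.

The *profile* $J(f)$ consists of $\theta^*$ and the unordered collection of the $N$ tuples

$$\big(\nabla f_i(\theta^*),\dots,\nabla^qf_i(\theta^*)\big).$$

The order cannot be learned, since permuting the agents does not change the law of the transcript.

## III. RECONSTRUCTION OF THE LOCAL COSTS

We describe the server's algorithm first, and then analyze its convergence and its optimality.

### A. Algorithm

Fix $t\in[1,2]$. For $Y=(\varrho,y)$ and $v_1,\dots,v_N\in\mathbb R^m$, let

$$Z(Y)=\big(e^{-t\varrho}Y^b\big)_{|b|\le N},\qquad \Pi(v_1,\dots,v_N)=\sum_i(1,v_i)^{\otimes N}.$$

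We also use a rational map $R$ on lists $(c_b)_{|b|\le N}$. It treats the numbers $c_b/c_0$ as moments and forms the corresponding cumulant tensor $T$ of order $N$. It returns $NT/T_{0\cdots0}$, where the index $0$ refers to the coordinate $\varrho$.

> **Algorithm 1: Reconstruction from $K$ rounds**
>
> 1. Fit a polynomial $\hat F$ of degree at most $q-1$ to the pairs $(\theta_k,Z(Y_k))$, $k<K$, by ordinary least squares.
> 2. Let $\hat F^y$ be the block of $\hat F$ corresponding to $e^{-t\varrho}y$. Let $\hat\theta$ be its zero nearest to $\theta_{K-1}$.
> 3. For $\theta$ near $\hat\theta$, let $(\hat g_1(\theta),\dots,\hat g_N(\theta))$ minimize $\|\Pi(v)-R(\hat F(\theta))\|$, labeled continuously in $\theta$.
> 4. Return $\hat\theta$ and the derivatives $\nabla^{s-1}\hat g_i(\hat\theta)$, $1\le s\le q$.

If a step is undefined, the output is arbitrary.

### B. Preliminaries

**Assumption 1.** The set $\Theta$ is convex and compact, with $\theta^*$ in its interior. The $f_i$ are $C^\infty$ near $\Theta$, and $\nabla^2f_i\succeq\mu I$ on $\Theta$ for some $\mu>0$.

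**Assumption 2.** The $\alpha_i(k)$ are independent copies of a positive, nonconstant random variable $\alpha$.

*Remark 1.* If $\alpha$ were constant, the transcript would depend on $f$ only through $\mathcal L$. All leakage about individual agents beyond $\mathcal L$ is therefore caused by the fading.

**Assumption 3.** The $\eta_k$ are positive and nonincreasing, $\eta_{k+1}^{-1}-\eta_k^{-1}\to0$, and $q<\infty$.

*Remark 2.* It follows that

$$\eta_k\to0,\qquad k\eta_k\to\infty,\qquad \eta_k/\eta_{k+1}=1+o(\eta_k),\tag{3}$$

so $q\ge2$. For $\eta_k=\eta_c(k+1)^{-\gamma}$ with $0<\gamma<1$, we have $q=1+\lfloor1/\gamma\rfloor$. The choice $\gamma=1/2$ of [1] gives $q=3$.

Write $g_i^*=g_i(\theta^*)$ and $H=\nabla^2\mathcal L(\theta^*)$. Note that $\sum_ig_i^*=0$.

**Assumption 4.** The $g_i^*$ are distinct, and the pair $(H,[g_1^*\cdots g_N^*])$ is controllable. That is, the vectors $H^jg_i^*$, $j\geq 0$, span $\mathbb R^m$.

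*Remark 3.* This holds generically for every $N\ge2$ and every $m$. It holds in particular if $f$ is in *general position*, meaning that $N\ge m+1$ and any $m+1$ of the $g_i^*$ are affinely independent.

The last assumption is needed only for the impossibility results.

**Assumption 5.** The variable $\log\alpha$ has a positive $C^1$ density $e^{\ell}$. Both $\alpha$ and $\ell'(\log\alpha)$ have finite moments of all positive orders. For some $a>0$, $\mathbb P(\alpha<x)\le Cx^a$ for all $x>0$.

*Remark 4.* Rayleigh and Rician amplitudes satisfy this with $a=2$, exponential gains with $a=1$, and lognormal gains with every $a$.

### C. Convergence Analysis of the Reconstruction Algorithm

Let $x_k=\theta_k-\theta^*$ and $z_k=x_k/\sqrt{\eta_k}$. Let $\mathbb E_k$ denote expectation given the rounds before $k$. The vectors $\bar g_k$ are bounded, and $\mathbb E_k\bar g_k=\nabla\mathcal L(\theta_k)$ by symmetry.

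The first two lemmas are of a type familiar in stochastic approximation (cf. [12]). We prove the versions we need.

**Lemma 1.** Under Assumptions 1–3, $\mathbb E\|x_k\|^p\le C_p\eta_k^{p/2}$ for every $p\geq 0$.

*Proof.* It suffices to treat exponents $2p$ with $p\in\mathbb N$. We use nonexpansiveness of $\mathbf P_\Theta$, Taylor's formula, the bound $x_k^T\nabla\mathcal L(\theta_k)\ge\mu\|x_k\|^2$, and then Young's inequality:

$$\begin{aligned}\mathbb E_k\|x_{k+1}\|^{2p}&\le(1-2p\mu\eta_k)\|x_k\|^{2p}+C\eta_k^2\|x_k\|^{2p-2}+C\eta_k^{2p}\\&\le(1-p\mu\eta_k)\|x_k\|^{2p}+C\eta_k^{p+1}.\end{aligned}$$

By (3), $b_k=\mathbb E\|z_k\|^{2p}$ satisfies $b_{k+1}\le(1-p\mu\eta_k/2)b_k+C\eta_k$ for large $k$. Hence it is bounded. ∎

**Lemma 2.** Under Assumptions 1–4, there is a nondegenerate Gaussian law $\nu$ on $\mathbb R^m$ with the following property. For every polynomial $P$ and every $\tau\ge0$ with $S_\tau(K)\to\infty$,

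$$\sum_{k<K}\eta_k^\tau P(z_k)=S_\tau(K)\Big(\int P\,d\nu+o_P(1)\Big).$$

*Proof.* This is proved in Appendix A. ∎

Let $F(\theta)=\mathbb E\,Z(A(\theta)\alpha(0))$. Since $\|y_k\|\le C\varrho_k$, the vectors $Z(Y_k)$ are bounded. Moreover $\mathbb E_kZ(Y_k)=F(\theta_k)$. The function $F$ is smooth, being a polynomial in $g(\theta)=(g_1(\theta),\dots,g_N(\theta))$.

The next lemma separates the agents. Taking cumulants away from the origin is an idea from blind source separation [9].

**Lemma 3.** Let Assumptions 1, 2 and 4 hold.

(i) For all but finitely many $t\in[1,2]$, $R$ is smooth at $F(\theta)$ and $R(F(\theta))=\Pi(g(\theta))$ for all $\theta\in\Theta$. The exceptional set depends only on $N$ and the law of $\alpha$.

(ii) For $T$ near $\Pi(g^*)$, the minimizers of $\|\Pi(v)-T\|$ are the permutations of a point $\Lambda(T)$. The map $\Lambda$ is smooth, and $\Lambda(\Pi(v))=v$ near $g^*$.

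*Proof.* (i) Reweight the law of $\alpha(0)$ by $e^{-t\varrho}/\mathbb Ee^{-t\varrho}$. The coordinates remain independent and identically distributed. Their $N$-th cumulant is $\kappa=(-1)^N\psi^{(N)}(t)$, where $\psi(t)=\log\mathbb Ee^{-t\alpha}$. Cumulants of independent vectors add, so the $N$-th cumulant tensor of $A(\theta)\alpha(0)$ is $\kappa\Pi(g(\theta))$. Its $(0,\dots,0)$ entry is $N\kappa$. The claim follows whenever $\kappa\ne0$.

The function $\psi$ is analytic on $(0,\infty)$. If $\psi^{(N)}$ had infinitely many zeros in $[1,2]$, then $\psi$ would be a polynomial. But $-\psi'$ is the reweighted mean and $\psi''$ is the reweighted variance. Thus $-\psi'$ is positive and strictly decreasing on $(0,\infty)$, which no polynomial is.

(ii) The tensor $\Pi(v)$ encodes $\sum_i(e^Tv_i)^n$ for all $e\in\mathbb R^m$ and $n\le N$. By Newton's identities, it determines the multiset $\{e^Tv_i\}$. If $\Pi(v)=\Pi(v')$, the finitely many subspaces $\{e:e^Tv_i=e^Tv'_{\pi(i)}\ \forall i\}$, indexed by permutations $\pi$, therefore cover $\mathbb R^m$. One of them equals $\mathbb R^m$, so $\Pi$ is injective up to permutation. It is also proper, since it encodes $\sum_i\|v_i\|^2$.

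Suppose $D\Pi(g^*)w=0$. Then $\sum_i(e^Tg_i^*)^{n-1}e^Tw_i=0$ for $n=1,\dots,N$. For generic $e$ this is an invertible Vandermonde system, so $w=0$.

By properness and injectivity, all minimizers lie near permutations of $g^*$ when $T$ is near $\Pi(g^*)$. They solve $D\Pi(v)^T(\Pi(v)-T)=0$. At $(g^*,\Pi(g^*))$, the Jacobian of this equation in $v$ is the invertible matrix $D\Pi^TD\Pi$. The implicit function theorem gives $\Lambda$. ∎

A server that draws $t$ uniformly from $[1,2]$ avoids the exceptional set almost surely. We fix such a $t$ and turn to the first main result.

**Theorem 1.** Let Assumptions 1–4 hold. Then $\hat\theta-\theta^*=O_P(K^{-1/2})$. After one relabeling of the output,

$$\nabla^{s-1}\hat g_i(\hat\theta)-\nabla^sf_i(\theta^*)=O_P\big(S_{s-1}(K)^{-1/2}\big)\tag{4}$$

for all $i$ and $1\le s\le q$. The same is true if any fixed number of initial rounds is discarded.

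*Proof.* Least squares does not depend on the polynomial basis, so we may use $\phi(x)=(x^b)_{|b|\le q-1}$ with $x=\theta-\theta^*$. Put

$$G=\sum_{k<K}\phi(x_k)\phi(x_k)^T,\qquad E_k=\mathrm{diag}\big(\eta_k^{|b|/2}\big),\qquad D=\mathrm{diag}\big(S_{|b|}^{1/2}\big).$$

The matrix $W=\int\phi\phi^Td\nu$ is positive definite because $\nu$ is nondegenerate.

Apply Lemma 2 to entry $(b,b')$ of $G$, with $\tau=(|b|+|b'|)/2\le q-1$. Since $S_\tau\le(S_{|b|}S_{|b'|})^{1/2}$, we obtain

$$D^{-1}GD^{-1}=D^{-1}\Big(\sum_{k<K}E_kWE_k\Big)D^{-1}+o_P(1).$$

As $\sum_kE_k^2=D^2$, the first term on the right is at least $\lambda_{\min}(W)I$. Hence

$$(D^{-1}GD^{-1})^{-1}=O_P(1).\tag{5}$$

Let $F_*$ be the Taylor polynomial of $F$ at $\theta^*$ of degree $q-1$. Then $Z(Y_k)=F_*(\theta_k)+\xi_k+r_k$, where the $\xi_k$ are bounded martingale differences and $\|r_k\|\le C\|x_k\|^q$. Lemma 1 gives

$$\mathbb E\Big\|\sum_{k<K}x_k^b\xi_k\Big\|^2\le CS_{|b|},\qquad \mathbb E\Big\|\sum_{k<K}x_k^br_k\Big\|\le CS_{(|b|+q)/2}\le C(S_{|b|}S_q)^{1/2}.$$

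Since $S_q$ is bounded, $D^{-1}\sum_k\phi(x_k)(\xi_k+r_k)^T=O_P(1)$. The normal equations and (5) now yield

$$\partial^b\hat F(\theta^*)-\partial^bF(\theta^*)=O_P\big(S_{|b|}^{-1/2}\big),\qquad|b|\le q-1.\tag{6}$$

In particular, the coefficients of $\hat F$ converge in probability to those of $F_*$.

By symmetry, $F^y=\mathbb E[\varrho e^{-t\varrho}]\,\nabla\mathcal L$. Thus $F_*^y$ has a zero at $\theta^*$ with invertible Jacobian. With probability tending to one, $\hat F^y$ then has exactly one zero in a fixed small ball around $\theta^*$. Its distance from $\theta^*$ is at most $C\|\hat F^y(\theta^*)\|=O_P(K^{-1/2})$. Since $\theta_{K-1}\to\theta^*$ in probability, this zero is $\hat\theta$ with probability tending to one.

We have $S_j\le CS_{j'}$ for $j\ge j'$, and $S_0=K$. Hence (6) remains true with $\partial^b\hat F(\hat\theta)$ in place of $\partial^b\hat F(\theta^*)$.

By Lemma 3, $g=\Lambda\circ R\circ F$ near $\theta^*$. With probability tending to one, also $\hat g=\Lambda\circ R\circ\hat F$ near $\hat\theta$, up to relabeling. The derivative of order $s-1$ of such a composition is a smooth function of the derivatives of order at most $s-1$ of the inner map. This proves (4). ∎

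*Remark 5.* For the step size of [1], gradients are recovered at rate $K^{-1/2}$, Hessians at rate $K^{-1/4}$, and third derivatives at rate $(\log K)^{-1/2}$. If the costs are quadratic, the server recovers each function $g_i$ under every admissible step size. It can then reconstruct the individual transmissions of any past round.

### D. Optimality of the Reconstruction Algorithm

We bound the information in one round and then add over rounds.

**Lemma 4.** Let Assumption 5 hold, and let $\boldsymbol\alpha$ consist of $n$ independent copies of $\alpha$. Let $A^*$ be a $d\times n$ matrix, $d\le n$, any $d$ columns of which are linearly independent. Let $\beta\in[1,2]$ satisfy $\beta<a(n-d+1)$. Then, for all $A,A'$ near $A^*$, the laws of $A\boldsymbol\alpha$ and $A'\boldsymbol\alpha$ satisfy

$$d_H^2\le C\|A-A'\|^\beta.$$

*Proof.* This is proved in Appendix B. ∎

The next lemma is a standard Hellinger process estimate (cf. [13, Ch. V]).

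**Lemma 5.** Let $P,Q$ be laws of a finite or infinite sequence of random vectors. Let $d_k$ be the value of $d_H^2$ between their conditional laws for term $k$, given the earlier terms. Then

$$\mathrm{TV}(P,Q)\le4\Big(\mathbb E_P\sum_kd_k\Big)^{1/3}.$$

*Proof.* It suffices to treat finite sequences with $\Delta=\mathbb E_P\sum_kd_k\in(0,1)$. Put $\delta=\Delta^{2/3}$. Let $Q'$ use the conditional law of $Q$ at step $k$ if $\sum_{j\le k}d_j\le\delta$, and switch to that of $P$ otherwise.

Normalize the geometric means of the conditional laws of $P$ and $Q'$. Under the resulting probability law, $\int\sqrt{dP\,dQ'}$ is the expectation of $\prod(1-d_k)$, taken over the steps before the switch. This product is at least $1-\delta$, so $\mathrm{TV}(P,Q')\le\sqrt{2\delta}$. Moreover,

$$\mathrm{TV}(Q',Q)\le Q'\Big(\sum_kd_k>\delta\Big)\le\Delta/\delta+\sqrt{2\delta}.$$

Adding the two bounds proves the claim. ∎

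For the lower bound, two agents exchange a function of the difference of their costs. The global cost is unchanged, and the exchange can be absorbed into the channel coefficients.

**Theorem 2.** Let Assumptions 1–5 hold and let $\beta\in[1,2]$. Suppose that either (i) $\beta<a$, or (ii) $f$ is in general position and $\beta<a(N-m)$.

Then for every $s\ge1$ there is a smooth $\zeta$, vanishing at $\theta^*$ to order exactly $s$, such that

$$f^\epsilon=(f_1+\epsilon\zeta,\ f_2-\epsilon\zeta,\ f_3,\dots,f_N)$$

satisfies, for all small $\epsilon>0$ and all $K\le\infty$,

$$\mathrm{TV}\big(\mathbb P_f^{[0,K)},\mathbb P_{f^\epsilon}^{[0,K)}\big)\le C\big(\epsilon^\beta S_{\beta(s-1)/2}(K)\big)^{1/3}.\tag{7}$$

*Proof.* Let $\omega=f_1-f_2-(f_1-f_2)(\theta^*)$. Since $\nabla\omega(\theta^*)\ne0$, the function $\omega^s$ vanishes at $\theta^*$ to order exactly $s$.

In case (i), take $\zeta=\omega^s$. Then $\epsilon\nabla\zeta=\sigma(g_1-g_2)$ with $\sigma=\epsilon s\omega^{s-1}$. In (1), replacing $f$ by $f^\epsilon$ therefore has the same effect as the substitution

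$$(\alpha_1,\alpha_2)\mapsto\big(\alpha_1+\sigma(\alpha_1-\alpha_2),\ \alpha_2-\sigma(\alpha_1-\alpha_2)\big).$$

Apply Lemma 4 with $A^*=I_2$. The data processing inequality then gives

$$d_k\le C\epsilon^\beta\|x_k\|^{\beta(s-1)}.\tag{8}$$

In case (ii), take $\zeta=\chi\omega^s$, where $\chi$ is a smooth cutoff equal to $1$ near $\theta^*$ and supported in a sufficiently small ball. Inside the ball, Lemma 4 with $A^*=A(\theta^*)$ gives (8). Outside it, $d_k=0$.

In both cases, Lemmas 1 and 5 turn (8) into (7). ∎

**Corollary 1.** Let Assumptions 1–5 hold, together with one of the following:

- (a) $a>2$;
- (b) $f$ is in general position and $a(N-m)>2$;
- (c) $a=2$ and $\eta_k=\eta_c(k+1)^{-\gamma}$ with $0<\gamma<1$.

Then the collection $\{\nabla^sf_i(\theta^*)\}_i$ can be estimated consistently, for all systems near $f$, **if and only if $\sum_k\eta_k^{s-1}=\infty$**. In cases (a) and (b), the rate (4) is locally minimax optimal.

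*Proof.* Sufficiency is Theorem 1. For small $\epsilon$, the system $f^\epsilon$ satisfies Assumptions 1 and 4. Its collection of $s$-th derivatives is at distance at least $c\epsilon$ from that of $f$, under every relabeling.

In cases (a) and (b), take $\beta=2$ and $\epsilon=c'S_{s-1}(K)^{-1/2}$, with $c'$ so small that (7) is at most $1/2$. Under one of the two systems, any estimator then errs by at least $c\epsilon/2$ with probability at least $1/4$. If $s>q$, then $S_{s-1}$ is bounded, so one fixed $\epsilon$ works for all $K$.

In case (c), $s>q$ implies $\gamma(s-1)>1$. Choose $\beta\in[1,2)$ with $\beta\gamma(s-1)/2>1$. Again one fixed $\epsilon$ works for all $K$. ∎

These lower bounds apply even if the server knows $\mathcal L$, the fading law and the other $N-2$ costs. With enough agents, the profile is all that the late rounds reveal.

**Theorem 3.** Let $f$ and $\tilde f$ be in general position, with the same $\Theta$, step sizes and fading law. Let Assumptions 1–3 and 5 hold, with $a(N-m)>2$. Then

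$$\lim_{K\to\infty}\mathrm{TV}\big(\mathbb P_f^{[K,\infty)},\mathbb P_{\tilde f}^{[K,\infty)}\big)=\begin{cases}0,&J(f)=J(\tilde f),\\1,&J(f)\ne J(\tilde f).\end{cases}$$

*Proof.* If the profiles differ, Theorem 1 gives tests on the rounds from $K$ onward whose errors tend to zero. The distance is then $1$ for every $K$.

Suppose that the profiles agree, and label the agents accordingly. Then $\|A(\theta)-\tilde A(\theta)\|\le C\|\theta-\theta^*\|^q$. Lemma 4 with $\beta=2$ gives $d_k\le C\|x_k\|^{2q}$ near $\theta^*$. Since $d_k\le1$, this bound extends to all of $\Theta$.

Consider the hybrid run that uses $\tilde f$ before round $K_0$ and $f$ from then on. By Lemmas 1 and 5, its law is within

$$C\Big(\sum_{k\ge K_0}\eta_k^q\Big)^{1/3}\tag{9}$$

of $\mathbb P_{\tilde f}^{[0,\infty)}$.

We compare the hybrid iterates $\theta_k'$ with the iterates $\theta_k$ of $f$ by a one-shot coupling [14]. Drive both with the same channel coefficients. For large $k$, the common update map is $(1-\mu\eta_k)$-Lipschitz. By (3), the ratio $\|\theta_k-\theta_k'\|/\eta_k$ then contracts by a factor of at most $1-\mu\eta_k/2$. It is therefore bounded by a deterministic sequence $\delta_k\to0$.

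A step from $\theta_k'$ is the same as a step from $\theta_k$ with the gradients replaced by

$$g_i(\theta_k')+(\theta_k-\theta_k')/\eta_k.$$

These differ from $g_i(\theta_k)$ by $O(\delta_k)$. Apply Lemma 4 conditionally on $(\theta_k,\theta_k')$. For large $k$, the laws of $\theta_{k+1}$ and $\theta_{k+1}'$ are at total variation distance at most

$$C\delta_k+\mathbb P(\|x_k\|>c),$$

which tends to zero. The subsequent transcripts are generated from these states by the same mechanism, so they satisfy the same bound.

The upper limit in the theorem is thus at most (9). Letting $K_0\to\infty$ completes the proof. ∎

## IV. EXAMPLE: LOGISTIC REGRESSION

Consider the classification task of [1]. Agent $i$ holds $n$ inputs $u_{ij}\in\mathbb R^m$ with labels $l_{ij}\in\{0,1\}$. The last coordinate of each input equals $1$ and provides the bias term. The costs are

$$f_i(\theta)=\lambda\|\theta\|^2+\frac1n\sum_{j=1}^n\Big(\log\big(1+e^{\theta^Tu_{ij}}\big)-l_{ij}\theta^Tu_{ij}\Big).$$

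The server knows $\lambda>0$, $n$, and a strict bound on the input norms.

**Corollary 2.** Let Assumptions 1–4 hold. Suppose that each agent's inputs are linearly independent and that $\theta^{*T}u_{ij}\ne0$ for all $i,j$.

(i) If $\sum_k\eta_k^2=\infty$, the server can consistently estimate all inputs and labels, grouped by agent.

(ii) Suppose that $\sum_k\eta_k^2<\infty$, that $n\ge6$, and that $f$ satisfies the hypotheses of Theorem 3. Then, arbitrarily close to the dataset of agent 1, there is a continuum of datasets for any two of which the limit in Theorem 3 is $0$.

*Proof.* (i) Here $q\ge3$. With $\varsigma$ denoting the sigmoid function, the server consistently estimates $\theta^*$ and

$$\nabla f_i(\theta^*)-2\lambda\theta^*=\frac1n\sum_j\big(\varsigma(\theta^{*T}u_{ij})-l_{ij}\big)u_{ij},\qquad \nabla^3f_i(\theta^*)=\frac1n\sum_j\varsigma''(\theta^{*T}u_{ij})\,u_{ij}^{\otimes3}.$$

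We use the classical uniqueness of such decompositions [15]. Since $\varsigma''$ vanishes only at $0$, the matrix slices of the tensor span the $n$-dimensional space with basis $\{u_{ij}u_{ij}^T\}_j$. Its only rank-one elements are multiples of these basis matrices.

Any other $n$-term decomposition gives a rank-one basis of the same space, and so has the same directions. The last coordinate fixes the scale, and the gradient then fixes the labels. By compactness, a dataset that best fits the two estimated quantities is a consistent estimate.

(ii) Here $q=2$. Move the inputs of agent 1 within their affine hull, which gives $n(n-1)$ parameters. The optimum $\theta^*$ depends smoothly on them. The pair

$$\big(\nabla f_1(\theta^*)-2\lambda\theta^*,\ \nabla^2f_1(\theta^*)-2\lambda I\big)$$

lies in a fixed space of dimension $n(n+3)/2<n(n-1)$. By the constant rank theorem, applied at a nearby point of locally maximal rank, the pair is constant along some curve.

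Along this curve, the optimality condition makes $2\lambda\theta^*+\sum_{i\ge2}g_i(\theta^*)$ constant. Strong monotonicity then makes $\theta^*$ constant. Hence the profile is constant. General position is an open condition, so Theorem 3 applies. ∎

The step size of [1] lies exactly at this threshold. Part (i) applies for $\gamma\le1/2$, and part (ii) for $1/2<\gamma<1$.

The experiment in [1] has $N=10$, $m=3$ and $n=100$, so its inputs are not linearly independent. Theorems 1 and 3 still apply under Rayleigh fading, given an interior optimum and general position. Besides $\theta^*$, the late rounds then reveal exactly $3+6+10=19$ derivative values per agent.

## V. CONCLUSION

We have shown that unknown fading exposes the local costs in FedCOTA up to an order fixed by the step size. For the schedules and regular channels considered here, the two Robbins–Monro conditions acquire a meaning for privacy. The condition $\sum_k\eta_k=\infty$ lets the server recover the Hessians, and the condition $\sum_k\eta_k^2<\infty$ keeps it from recovering the third derivatives.

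The results are asymptotic for a fixed system. Algorithm 1 uses cumulants of order $N$, so its constants and computational cost may be very large. Open directions include the optimal dependence on $N$, receiver noise, optima on the boundary of $\Theta$, and the exact threshold for channels outside Corollary 1.

## VI. APPENDIX

### A. Proof of Lemma 2

By exchangeability and $\sum_ig_i^*=0$, the second moment matrix of $\sum_ih_ig_i^*$ is

$$\Gamma=\tfrac12\mathbb E(h_1-h_2)^2\sum_ig_i^*g_i^{*T}.$$

The scalar factor is positive by Assumption 2. By controllability, $\Sigma=\int_0^\infty e^{-uH}\Gamma e^{-uH}du$ is positive definite. Let $\nu=\mathcal N(0,\Sigma)$. This is the invariant law of the Ornstein–Uhlenbeck generator

$$\mathcal AQ(z)=-(Hz)^T\nabla Q(z)+\tfrac12\mathrm{tr}\big(\Gamma\nabla^2Q(z)\big).$$

Diagonalizing $H$ shows that the first term is invertible on homogeneous polynomials of each positive degree. The second term lowers the degree. By descending induction, there is a polynomial $Q$ such that $P-\mathcal AQ$ is constant. Since $\int\mathcal AQ\,d\nu=0$, this constant is $\int P\,d\nu$.

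For large $k$, the projection in (2) is inactive unless $\|x_k\|>c$. By Lemma 1, this event has probability $O(\eta_k^p)$ for every $p$. Together with (3), this gives

$$z_{k+1}=z_k-\sqrt{\eta_k}\,\bar g_k+w_k,$$

where $w_k=o(\eta_k)$ in every $L^p$, $p<\infty$. Furthermore,

$$\mathbb E_k\bar g_k=\sqrt{\eta_k}Hz_k+O(\eta_k\|z_k\|^2),\qquad \mathbb E_k\bar g_k\bar g_k^T=\Gamma+O(\sqrt{\eta_k}\|z_k\|).$$

Taylor's formula and Lemma 1 now give

$$Q(z_{k+1})-Q(z_k)=\eta_k\mathcal AQ(z_k)+M_k+\eta_ke_k,\tag{10}$$

where $\mathbb E|e_k|\to0$ and the $M_k$ are martingale differences with $\mathbb EM_k^2\le C\eta_k$.

Let $B_K=\max_{k<K}\eta_k^{\tau-1}$. If $\tau\ge1$, then $B_K$ is bounded. If $\tau<1$, then $B_K/S_\tau\le1/(K\eta_{K-1})$. In both cases $B_K=o(S_\tau)$.

Multiply (10) by $\eta_k^{\tau-1}$ and sum over $k<K$.

- The weights are monotone, so summation by parts bounds the left side by $CB_K$ in $L^1$.
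- The martingale sum has second moment at most $C\sum_{k<K}\eta_k^{2\tau-1}\le CB_KS_\tau=o(S_\tau^2)$.
- The last sum is $o(S_\tau)$ in $L^1$, because $\mathbb E|e_k|\to0$ and $S_\tau\to\infty$.

Hence $\sum_{k<K}\eta_k^\tau\mathcal AQ(z_k)=o_P(S_\tau)$, which is the claim. ∎

### B. Proof of Lemma 4

Let $A,A'$ lie in a small ball around $A^*$, on which all $d\times d$ submatrices have uniformly bounded inverses. For $\tau\in[0,1]$, set

$$\Delta=A'-A,\qquad A_\tau=A+\tau\Delta,\qquad B=A_\tau\,\mathrm{diag}(\boldsymbol\alpha),\qquad B^+=B^T(BB^T)^{-1}.$$

Let $\alpha_{[d]}$ be the $d$-th largest coordinate of $\boldsymbol\alpha$. Keeping only the columns of the $d$ largest coordinates gives $BB^T\succeq c\,\alpha_{[d]}^2I$. Thus $\|B^+\|\le C/\alpha_{[d]}$.

We work in the coordinates $u_j=\log\alpha_j$. With $I_j$ the projection onto coordinate $j$, differentiation gives

$$\partial_{u_j}B^+=(I-2B^+B)I_jB^+.$$

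The matrix $I-2B^+B$ is orthogonal. Therefore the vector field $V=B^+\Delta\boldsymbol\alpha$ and its first derivatives in $u$ are bounded by $C\|\Delta\|\|\boldsymbol\alpha\|/\alpha_{[d]}$. Define

$$U_\tau=\sum_j\big(\partial_{u_j}V_j+V_j\,\ell'(u_j)\big).$$

The event $\alpha_{[d]}<x$ requires $n-d+1$ coordinates below $x$, so its probability is at most $Cx^{a(n-d+1)}$. Hence $1/\alpha_{[d]}$ has a finite moment of some order above $\beta$. Hölder's inequality and Assumption 5 give, uniformly in $\tau$,

$$\mathbb E\|V\|^\beta+\mathbb E|U_\tau|^\beta\le C\|\Delta\|^\beta.\tag{11}$$

Let $\varphi$ be smooth and bounded, with bounded gradient. Since $BV=\Delta\boldsymbol\alpha$,

$$\frac d{d\tau}\mathbb E\varphi(A_\tau\boldsymbol\alpha)=\mathbb E\big[V^T\nabla_u\big(\varphi(A_\tau\boldsymbol\alpha)\big)\big]=-\mathbb E\big[\varphi(A_\tau\boldsymbol\alpha)U_\tau\big].\tag{12}$$

The integration by parts has no boundary term. Indeed, the $C^1$ field $\varphi V\prod_je^{\ell(u_j)}$ and its divergence are integrable on $\mathbb R^n$, by (11) and $\mathbb E\|\boldsymbol\alpha\|<\infty$.

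We finish with a truncated form of the dual formula for the Hellinger distance (cf. [16]). Let $w:\mathbb R^d\to[1/2,2]$ be smooth with bounded gradient, and put

$$\varphi_\tau=\frac{w-1}{1+\tau(w-1)}.$$

Then $|\varphi_\tau|\le1$ and $\partial_\tau\varphi_\tau=-\varphi_\tau^2$. By (12),

$$\frac d{d\tau}\mathbb E\varphi_\tau(A_\tau\boldsymbol\alpha)=\mathbb E\big[-\varphi_\tau^2-\varphi_\tau U_\tau\big]\le\mathbb E\min(U_\tau^2,|U_\tau|)\le\mathbb E|U_\tau|^\beta.$$

Let $p$ and $p'$ be the densities of $A\boldsymbol\alpha$ and $A'\boldsymbol\alpha$. Integrating over $\tau$ and using (11) yields

$$\int\big[p'(1-1/w)+p(1-w)\big]\le C\|\Delta\|^\beta.$$

By mollification, this holds for every measurable $w$ with values in $[1/2,2]$.

Choose $w=\sqrt{p'/p}$, clipped to this interval. Where no clipping occurs, the integrand equals $(\sqrt{p'}-\sqrt p)^2$. Where $p'>4p$, it equals $p'/2-p\ge p'/4$. Where $p>4p'$, it equals $p/2-p'\ge p/4$. The integrand is thus at least $\frac14(\sqrt{p'}-\sqrt p)^2$ everywhere, which proves the lemma. ∎
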